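# Past the Gaussian Rate: Optimal Predictive Distributions for Classifier Metrics with Missing Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** When missing test labels are modelled as independent Bernoulli variables, recall, $F_1$ and ROC-AUC become ratios of correlated random sums. Dervovic and Cashmore (2025) bound the Kolmogorov–Smirnov distance from the first two to a Gaussian, at the square-root rate, and leave ROC-AUC open. We replace their bound by one scale-invariant term and prove its analogue for ROC-AUC. We then improve the rate. For arbitrary real weights with nondegenerate covariance, a closed-form transform of the Gaussian has error $O(N^{-3/4})$ for most values of the observed part of the numerator, where $N$ is the mean of the denominator. For recall and $F_1$ we give instance-wise upper and lower bounds, which show that no continuous distribution can improve the exponent $3/4$. For ROC-AUC on $n$ points with distinct scores and total label variance of order $n$, the same transform has error $O(n^{-1})$.

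## 1 INTRODUCTION

A classifier often has to be evaluated before all of its test labels have arrived. If each missing label is assigned a probability, a performance metric acquires a predictive distribution. A closed form for this distribution gives quantiles without simulation, provided its error can be controlled.

Dervovic and Cashmore (2025) propose a Gaussian closed form, PEMI-Gauss. Their main result (their Theorem 3) concerns a ratio $Z/W$ of weighted Bernoulli sums. It bounds the Kolmogorov–Smirnov (KS) distance to $\mathcal N(\mu,\sigma^2)$ by

$$
\frac{0.56}{\sqrt{n_av_*}}\,\frac{1+b^*}{a_*}+\sqrt{\frac2\pi}\;\frac{\sigma_w^2(|\mu_z|+\sigma_z^2)+\mu_w^2}{\sigma\mu_w^3}. \tag{1}
$$

Here $v_*$ is the smallest label variance, $n_a$ is the number of positive numerator weights and $a_*$ is the smallest of them. The other symbols are defined in Section 2. The bound is of order $n^{-1/2}$ at best, and one nearly certain label makes it vacuous.

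Theorem 1 replaces (1) by $3b^*/(4\sigma\mu_w)$, with no added hypothesis. Our main result, Theorem 2, shows that a skew-corrected Gaussian typically has error $O(N^{-3/4})$, even when both sums are lattice-valued. Theorem 3 and Corollary 4 show that this rate is optimal among all continuous distributions. Theorem 5 settles the ROC-AUC case.

**Related Work.** Kivimäki et al. (2025) compute the exact discrete laws of recall and $F_1$ in $O(n^2)$ time. Barretto and Lubberts (2025) prove asymptotic normality for ratios of binomials. Square-root rates for general nonlinear statistics are given by Chen and Shao (2007) and Pinelis and Molzon (2016). Our Theorem 5(a) applies an inequality of the former. Rewriting $\{Z/W\le t\}$ as $\{Z-tW\le0\}$ goes back to Geary (1930). It is also used by Dervovic and Cashmore and by Es-Sebaiy and Alazemi (2023).

Edgeworth expansions for ratios are known under Cramér's condition (Bhattacharya and Ghosh, 1978) or partial versions of it (Babu and Singh, 1989; Wei et al., 2025). Bernoulli labels satisfy neither. For *linear* sums of discrete variables, generic or Diophantine weights allow faster rates (Klartag and Sodin, 2012; Decrouez and Hall, 2013; Dolgopyat and Fernando, 2023). These works are the closest to Theorem 2, but each concerns one linear form at a time. A ratio requires all the forms $Z-tW$ at once, including those with rational $t$. Trifonov et al. (2011) describe the resulting atoms at simple fractions. To our knowledge, the exponent $3/4$ and its optimality are new.

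We also borrow several techniques. The monotone cubic transform is due to Hall (1992). The subadditivity argument for characteristic functions follows Halász (1977), and weighted smoothing inequalities are classical (Petrov, 1975). Using the spread of ranks in place of Cramér's condition is due to Albers et al. (1976) and Bickel and van Zwet (1978).

## 2 PROBLEM SETUP

The labels $Y_j\sim\mathcal B(p_j)$, $j=1,\dots,n$, are independent, with $p_j\in\{0,1\}$ for a known label. Write $\eta_j=Y_j-p_j$ and $v_j=p_j(1-p_j)$. A metric is a ratio $R=Z/W\in[0,1]$ with cdf $F$. The KS distance is $\mathrm d_{\mathsf{KS}}(F,G)=\sup_t|F(t)-G(t)|$, and $\Phi,\phi$ are the standard normal cdf and density.

**Linear Ratios.** These are given by

$$
Z=\alpha+\sum_ja_jY_j,\qquad W=\beta+\sum_jb_jY_j,
$$

with $0\le\alpha\le\beta$, $\beta>0$ and $0\le a_j\le b_j$. Put $b^*=\max_jb_j$. This class contains every ratio for which (1) is stated.

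A *count ratio* has $b_j=1$, $a_j\in\{0,1\}$ and integer $\alpha,\beta$. Recall, $\mathrm{TP}/(\mathrm{TP}+\mathrm{FN})$, has this form. So does $F_1/2=\mathrm{TP}/(\mathrm{TP}+\mathrm{FN}+n_+)$, where $n_+$ is the number of predicted positives.

**Pairwise Ratios.** For fixed $\xi_{jk}\in[0,1]$, let

$$
Z=\sum_{j\ne k}\xi_{jk}Y_j(1-Y_k),\qquad W=\sum_{j\ne k}Y_j(1-Y_k).
$$

When $W=0$, give $R$ any value in $[0,1]$. ROC-AUC is the case in which $\xi_{jk}$ indicates that $j$ scores above $k$, with any convention for ties. For a pairwise ratio we set

$$
a_j=\sum_{k\ne j}\big(\xi_{jk}(1-p_k)-\xi_{kj}p_k\big),\qquad b_j=\sum_{k\ne j}(1-2p_k).
$$

**Parameters.** Let $\mu_z,\mu_w$ and $\sigma_z^2,\sigma_w^2$ be the means and variances of $Z,W$. PEMI-Gauss uses

$$
\mu=\mu_z/\mu_w,\qquad\sigma^2=\mathbb V[Z-\mu W]/\mu_w^2 .
$$

We assume $\mu_w,\sigma>0$. With $c_j(t)=a_j-tb_j$, both kinds of ratio satisfy

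$$
Z-tW=(\mu-t)\mu_w+\sum_jc_j(t)\eta_j+\sum_{j<k}d_{jk}(t)\eta_j\eta_k. \tag{2}
$$

Here $d_{jk}=0$ in the linear case and $d_{jk}(t)=2t-\xi_{jk}-\xi_{kj}$ in the pairwise case. Put $s(t)^2=\sum_jc_j(t)^2v_j$ and $s=s(\mu)$. For linear ratios, $s=\sigma\mu_w$.

## 3 PERFORMANCE ESTIMATION WITH A SKEW CORRECTION

The Gaussian ignores the skewness of $Z-tW$ and the dependence of its variance on $t$. We measure these by

$$
\gamma(t)=\frac{\sum_jc_j(t)^3v_j(1-2p_j)+6\sum_{j<k}d_{jk}(t)c_j(t)c_k(t)v_jv_k}{s(t)^3},\qquad
\theta=\frac{\sum_jb_jc_j(\mu)v_j}{s\mu_w}.
$$

> **Algorithm 1 (Skew-corrected predictive distribution).**
> 1. Compute $\mu$, $\sigma$, $\gamma=\gamma(\mu)$ and $A=\theta-\gamma/6$.
> 2. Return $G(t)=\Phi\big(\gamma/6+x+Ax^2+A^2x^3/3\big)$, where $x=(t-\mu)/\sigma$.

The cubic has derivative $(1+Ax)^2$, so $G$ is a continuous cdf. Its quantiles require only $\Phi^{-1}$ and a cube root.

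**Computational Considerations.** For linear ratios the algorithm takes $O(n)$ operations. For ROC-AUC with distinct scores, $d_{jk}=2t-1$, so the double sums reduce to single sums. The cost is then $O(n)$ after sorting.

## 4 APPROXIMATE DISTRIBUTIONS

Proofs are in Appendix A.

**Gaussian Approximation of Linear Ratios.** We start with the quantity bounded in (1).

**Theorem 1 (Gaussian Approximation).** *Every linear ratio satisfies*

$$
\mathrm d_{\mathsf{KS}}\big(F,\mathcal N(\mu,\sigma^2)\big)\le\frac34\cdot\frac{b^*}{\sigma\mu_w}.
$$

Suppose $b^*\le1$, as for recall and $F_1$. Then this is smaller than the single summand $\sqrt{2/\pi}/(\sigma\mu_w)$ of (1), so the rest of (1) can be dropped.

For large $b^*$, the bound (1) fails as stated. Take $p_j=\frac12$, $b_j=n$, $a_1=0$, $a_j=n$ for $j\ge2$, and $\alpha=\beta=n^3$. Then $\mathbb P[R=1]=\frac12$, so the KS distance is at least $\frac14$. But $\sigma\mu_w\ge n/4$ and $\sigma_z^2,\sigma_w^2\le\mu_w$, so (1) is $O(n^{-1/2})$.

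The order in Theorem 1 is attained. Take the count ratio with $p_j=\frac12$, $\alpha=1$, $\beta=2$ and half of the $a_j$ equal to one. It has $\sigma\mu_w=\sqrt n/4$ and an atom of mass $\binom n{n/2}2^{-n}\sim\sqrt{2/(\pi n)}$.

**A Faster Rate for Arbitrary Weights.** Write $N=\mu_w$ and let $\Sigma$ be the covariance matrix of $(Z,W)$. We assume, for some $\kappa\in(0,1]$, that

$$
b^*\le1\quad\text{and}\quad\lambda_{\min}(\Sigma)\ge\kappa N. \tag{3}
$$

For a count ratio, (3) holds if $Z$ and $W-Z$ each have variance at least $3\kappa N$. Individual $p_j$ are unrestricted. From now on, $c,C,N_0>0$ and all implied constants depend only on $\kappa$.

**Theorem 2 (Rate $N^{-3/4}$).** *Fix weights $a_j,b_j$, probabilities $p_j$ and $\beta$ satisfying (3), and let $\varepsilon\in(0,1)$. There is a set $E\subset[0,1]$, a union of at most $\varepsilon\sqrt N$ intervals of length at most $N^{-1/2}$, such that for every $\alpha\in[0,\beta]$ with $\mu\notin E$,*

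$$
\mathrm d_{\mathsf{KS}}(F,G)\le C\varepsilon^{-1/2}N^{-3/4}.
$$

*For the same values of $\alpha$,*

$$
\mathrm d_{\mathsf{KS}}\big(F,\mathcal N(\mu,\sigma^2)\big)=\sup_x\Big|\frac\gamma6+Ax^2\Big|\phi(x)+O\big(\varepsilon^{-1/2}N^{-3/4}\big). \tag{4}
$$

Since $\mu=(\alpha+\sum a_jp_j)/N$, the excluded values of $\alpha$ have total length at most $\varepsilon N$ and include at most $2\varepsilon N$ integers. They form an $O(\varepsilon)$ fraction of all values when $\beta$ is a fixed fraction of $N$. Equation (4) identifies the leading term of the distance that (1) bounds from above.

**Optimality for Recall and $F_1$.** For count ratios the error can be described at every $\mu$. Define

$$
\Theta_\lambda(\mu)=\max_{q\ge1,\ 0\le k\le q}\ \frac1q\exp\Big(-\lambda N\Big(\mu-\frac kq\Big)^2\Big),
$$

where $k,q$ are integers. Let $\mathrm{opt}(F)$ be the infimum of $\mathrm d_{\mathsf{KS}}(F,\widetilde G)$ over all continuous cdfs $\widetilde G$.

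**Theorem 3 (Instance-wise Bounds).** *Every count ratio satisfying (3) with $N\ge N_0$ has*

$$
\frac{c\,\Theta_C(\mu)}{\sqrt N}\le\mathrm{opt}(F)\le\mathrm d_{\mathsf{KS}}(F,G)\le\frac{C\,\Theta_c(\mu)}{\sqrt N}.
$$

**Corollary 4 (Optimal Exponent).** *In the setting of Theorem 3, let $\varepsilon\in(0,1)$. For $\mu$ outside a set of measure at most $3\varepsilon$, which depends only on $N,\kappa,\varepsilon$,*

$$
c\,\varepsilon^{1/2}N^{-3/4}\le\mathrm{opt}(F)\le\mathrm d_{\mathsf{KS}}(F,G)\le C\varepsilon^{-1/2}N^{-3/4}.
$$

To see where the exponent comes from, note that $R$ ranges over a window of width about $N^{-1/2}$. Such a window typically contains a fraction with denominator about $N^{1/4}$. The corresponding line meets about $N^{1/4}$ likely values of $(Z,W)$, each of mass about $1/N$.

The exceptional set is unavoidable, and so is the factor $\varepsilon^{-1/2}$. For $1\le Q\le N^{1/4}/2$, there are at least $cQ^2$ reduced fractions with denominator at most $Q$, and their $N^{-1/2}$-neighbourhoods are disjoint. These neighbourhoods have total length at least $cQ^2/\sqrt N$. On them, Theorem 3 gives $\mathrm{opt}(F)\ge c/(Q\sqrt N)$.

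**ROC-AUC.** Part (a) below is the guarantee for PEMI-Gauss that Dervovic and Cashmore left to future work.

**Theorem 5 (Pairwise Ratios).**

*(a) Every pairwise ratio satisfies* $\mathrm d_{\mathsf{KS}}\big(F,\mathcal N(\mu,\sigma^2)\big)\le5n/(\sigma\mu_w)$.

*(b) For ROC-AUC with distinct scores and $\sum_jv_j\ge\kappa n$, where $n\ge N_0$, the bound in (a) is $O(n^{-1/2})$, and* $\mathrm d_{\mathsf{KS}}(F,G)\le C/n$.

Part (b) has no exceptional set.

**Robustness.** Suppose each label is drawn with a random parameter $P_j\in[0,1]$, where the $P_j$ are independent and $\mathbb EP_j=p_j$. The joint law of the labels is unchanged, so all of the results still hold. Dervovic and Cashmore make this observation for Beta-distributed $P_j$.

## 5 CONCLUSION

A correction computable in linear time lowers the typical error for linear ratios from $N^{-1/2}$ to $N^{-3/4}$. For recall and $F_1$, no continuous distribution has a better exponent. All of our guarantees are relative to the imputation model, and only Theorems 1 and 5(a) have explicit constants. The following questions remain:

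- What is the best constant in Theorem 1?
- What is the optimal rate for ROC-AUC when higher-order corrections are allowed?
- Do similar rates hold for average precision and for macro-averaged multi-class metrics?

## A Proofs and Ancillary Results

Every estimate below for $\mathbb P[R\le t]$ also holds for $\mathbb P[R<t]$. Since $R\in[0,1]$ and the approximating cdfs are monotone, it suffices to treat $t\in[0,1]$. Put $x=(t-\mu)/\sigma$. When $s(t)>0$, put

$$
g_j=\frac{c_j(t)}{s(t)},\qquad S=\sum_jg_j\eta_j,\qquad\Delta=\frac1{s(t)}\sum_{j<k}d_{jk}(t)\eta_j\eta_k,\qquad y_t=\frac{(t-\mu)\mu_w}{s(t)}.
$$

Then $\mathbb V[S]=1$, and (2) gives $\{Z-tW\le0\}=\{S+\Delta\le y_t\}$. In proving bounds with unspecified constants we may assume that $N$, or $n$, is large.

### A.1 Standard Inequalities

Let $\ell=\sum_j\mathbb E|g_j\eta_j|^3$, and note that $\ell\le\max_j|g_j|$.

**(I1)** The Berry–Esseen inequality (Shevtsova, 2010) gives $\sup_y|\mathbb P[S\le y]-\Phi(y)|\le0.56\,\ell$.

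**(I2)** If each $\Delta_j$ is a function of $(Y_k)_{k\ne j}$, then Chen and Shao (2007, Theorem 2.1, Eq. (2.4)) give

$$
\sup_y\big|\mathbb P[S+\Delta\le y]-\mathbb P[S\le y]\big|\le2\ell+\mathbb E|S\Delta|+\sum_j\mathbb E|g_j\eta_j(\Delta-\Delta_j)|.
$$

**(I3)** If $D$ is centred with standard deviation at most $r$, and $x\ne0$, then $\mathbb P[D\le x]$ is within $r/(2|x|)$ of $\mathbb 1\{x>0\}$. This follows from Cantelli's bound $r^2/(r^2+x^2)$.

**(I4)** For $r,r'>0$ and $x\ne0$, we have $|\Phi(x/r)-\Phi(x/r')|\le0.3\,|r-r'|/|x|$. To see this, differentiate in $r$ and use $u^2\phi(u)\le0.3$. At $x=0$ the left side vanishes.

### A.2 Gaussian Approximation of Linear Ratios

#### Proof of Theorem 1

Rescale so that $b^*=1$, and put $\delta=1/s$. Write $c_j=c_j(\mu)=(1-\mu)a_j-\mu(b_j-a_j)$. Since $v_j\le p_j$ and $0\le\alpha\le\beta$,

$$
\sum_ja_jv_j\le\mu\mu_w,\qquad\sum_j(b_j-a_j)v_j\le(1-\mu)\mu_w.
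$$

We also have $c_j^2\le(1-\mu)^2a_j+\mu^2(b_j-a_j)$ and $-\mu(b_j-a_j)\le b_jc_j\le(1-\mu)a_j$. Hence $s^2$ and $|\sum b_jc_jv_j|$ are both at most $\mu(1-\mu)\mu_w\le\mu_w/4$.

Let $\tau=\sigma_w/\mu_w$. Since $\sigma_w^2\le\mu_w$, we obtain $\tau\le\delta/2$ and $|\theta|\le\delta/4$. By Cauchy–Schwarz, $|\theta|\le\tau$. The ratio $r=s(t)/s$ satisfies $r^2=1-2\theta x+\tau^2x^2$, so

$$
1-|x|\delta/4\le r\le1+|x|\delta/2.
$$

Now $F(t)=\mathbb P[\sum c_j(t)\eta_j/s\le x]$ and $|c_j(t)|\le1$. For $r>0$, (I1) therefore gives $|F(t)-\Phi(x/r)|\le0.56\,\delta/r$. There are three cases.

- If $r\ge1$, then (I4) gives $|F(t)-\Phi(x)|\le(0.56+0.15)\delta$.
- If $\frac56\le r<1$, then (I4) gives $|F(t)-\Phi(x)|\le(0.672+0.075)\delta$.
- If $r<\frac56$, then $|x|>2/(3\delta)$. By (I3), $F(t)$ and $\Phi(x)$ both lie within $3\delta/4$ of the same endpoint of $[0,1]$.

In each case the error is at most $3\delta/4$. ∎

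### A.3 A Pointwise Expansion

Define the Edgeworth function and its Fourier–Stieltjes transform by

$$
\Psi_t(y)=\Phi(y)+\frac{\gamma(t)}6(1-y^2)\phi(y),\qquad\psi_t(z)=e^{-z^2/2}\Big(1+\frac{\gamma(t)}6(iz)^3\Big).
$$

**Lemma 6.** *Suppose that, for a large number $N$ and all $t\in[0,1]$,*

$$
|a_j|,|b_j|\le1,\qquad\sum_j(|a_j|+|b_j|)v_j\le2N,\qquad\mu_w\asymp s(t)^2\asymp N,\qquad(\sigma\mu_w)^2=s^2+O(1).
$$

*Suppose also that the $d_{jk}(t)$ all equal $0$ or all equal $(2t-1)/N$. Then $G(t)$, for $t\in\mathbb R$, and $\Psi_t(y_t)$, for $t\in[0,1]$, both equal*

$$
\Phi(x)+\big(\gamma/6+Ax^2\big)\phi(x)+O(1/N). \tag{5}
$$

*Proof.* The numerator of $\gamma(t)$, the function $s(t)^2$ and their derivatives are $O(N)$. Hence $\gamma(t)$ and $\gamma'(t)$ are $O(N^{-1/2})$. So are $\theta$ and $A$, and $\sigma\asymp N^{-1/2}$. Expanding $s(t)^2$ about $\mu$ gives

$$
\Big(\frac{s(t)}{\sigma\mu_w}\Big)^2=1-2\theta x+O\Big(\frac{1+x^2}N\Big).
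$$

For $|x|\le\log N$ it follows that $y_t=x+\theta x^2+O((1+|x|^3)/N)$ and $\gamma(t)=\gamma+O(|x|/N)$. Both $y_t$ and the argument of $\Phi$ in $G$ are within $O((1+x^2)/\sqrt N)$ of $x$. Over this distance $\phi$ changes by a bounded factor. Taylor expansion about $x$ gives (5), with remainder at most $\phi(x)/N$ times a fixed polynomial in $|x|$.

For $|x|>\log N$, all three expressions are within $O(1/N)$ of $\mathbb 1\{x>0\}$. For $G$ this follows from monotonicity. For $\Psi_t(y_t)$ it follows from $y_t/x\ge c$. ∎

The next lemma is a weighted form of Esseen's smoothing inequality.

**Lemma 7.** *Let $L\ge0$, let $U$ be a cdf, and let $\Psi\in C^1$ satisfy $\cosh(Ly)|\Psi'(y)|\le K$. Suppose that $h(y)=\cosh(Ly)(U(y)-\Psi(y))$ is bounded and integrable, and put $\hat h(u)=\int e^{iuy}h(y)\,dy$. For every $T>48L$,*

$$
\sup|h|\le\int_{-T}^T|\hat h(u)|\,du+\frac{48K}T.
$$

*Proof.* Put $M=\sup|h|$. Since $U$ is nondecreasing and $|\sinh|\le\cosh$, the function $h(y)+(K+LM)y$ is nondecreasing.

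The Fejér density $\chi(y)=(1-\cos Ty)/(\pi Ty^2)$ has mass at most $\frac14$ outside $[-6/T,6/T]$. Its transform is supported on $[-T,T]$, so $|h*\chi|\le\frac1{2\pi}\int_{-T}^T|\hat h|$. If $h(y_0)\ge0$, then

$$
(h*\chi)(y_0+6/T)\ge\tfrac34|h(y_0)|-12(K+LM)/T-M/4.
$$

If $h(y_0)<0$, the same lower bound holds for $-(h*\chi)(y_0-6/T)$. Take the supremum over $y_0$ and use $12L/T\le\frac14$. This gives $M/4\le\frac1{2\pi}\int_{-T}^T|\hat h|+12K/T$. ∎

For a linear ratio, $\omega\in\mathbb R^2$ and $Q\ge1$, define

$$
H(\omega)=\sum_jv_j\big(1-\cos(a_j\omega_1+b_j\omega_2)\big),\qquad I_Q(t)=\int_1^Qe^{-H(u,-tu)/3}\,\frac{du}u.
$$

Neither depends on $\alpha$.

**Lemma 8.** *Under (3), for all $t\in[0,1]$ and $1\le Q\le\sqrt N$,*

$$
|F(t)-G(t)|\le\frac CN+Ce^{-N(t-\mu)^2/4}\Big(\frac1{Q\sqrt N}+I_Q(t)\Big).
$$

*Proof.* From (3) and $|c_j(t)|\le b_j\le1$ we get $\kappa N\le s(t)^2\le N$. Thus $|g_j|\le(\kappa N)^{-1/2}$, $y_t^2\ge N(t-\mu)^2$, and Lemma 6 applies.

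Let $U$ be the cdf of $S$, so that $F(t)=U(y_t)$. Let $f(z)=\mathbb Ee^{izS}$ for $z\in\mathbb C$. We apply Lemma 7 with $\Psi=\Psi_t$, $T=Qs(t)$ and $1\le L\le\log N$. The function $h$ is bounded and integrable because $S$ is bounded. Since $|\Psi_t'(y)|\le Ce^{-y^2/4}$, we may take $K=Ce^{L^2}$. Integration by parts gives

$$
|\hat h(u)|\le\max_{z=u\pm iL}\frac{|f(z)-\psi_t(z)|}{|z|}.
$$

*Low frequencies.* Since $|\mathbb E\eta_j^k|\le v_j$ for $k\ge2$, for complex $|w|\le\frac12$ we have

$$
\log\mathbb Ee^{iw\eta_j}=-v_jw^2/2+v_j(1-2p_j)(iw)^3/6+O(v_j|w|^4).
$$

For $|u|\le N^{1/6}$, summing over $j$ gives

$$
f(z)=e^{-z^2/2}\exp\big(\gamma(t)(iz)^3/6+O(|z|^4/N)\big).
$$

The second exponent is bounded, so $|f(z)-\psi_t(z)|\le CN^{-1}(|z|^4+|z|^6)e^{(L^2-u^2)/2}$. This range contributes $O(e^{L^2}/N)$ to $\int|\hat h|$. The contribution of $\psi_t$ on $|u|>N^{1/6}$ is also $O(e^{L^2}/N)$.

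*High frequencies.* Since $L|g_j|\le1$, we have $\mathbb Ee^{\mp LS}\le\prod_j(1+L^2g_j^2v_j)\le e^{L^2}$. Tilt the law of the labels by $e^{\mp LS}$. They remain independent Bernoulli variables, with variances $\tilde v_j\ge e^{-L|g_j|}v_j\ge v_j/3$. A Bernoulli variable $Y$ with variance $\tilde v$ satisfies

$$
|\mathbb Ee^{iwY}|=\big(1-2\tilde v(1-\cos w)\big)^{1/2}\le e^{-\tilde v(1-\cos w)}. \tag{6}
$$

Therefore

$$
|f(u\pm iL)|\le e^{L^2}\exp\Big(-\tfrac13H\big(u/s(t),-tu/s(t)\big)\Big).
$$

If $|u|\le s(t)$, then $|ug_j|\le1$, and this value of $H$ is at least $0.4u^2$. So $f$ contributes $O(e^{L^2}/N)$ on $N^{1/6}<|u|\le s(t)$. On $s(t)<|u|\le T$ it contributes at most $2e^{L^2}I_Q(t)$.

*Choice of $L$.* Since $1/N\le1/(Q\sqrt N)$, Lemma 7 now yields

$$
|U(y)-\Psi_t(y)|\le Ce^{L^2-L|y|}\Big(\frac1{Q\sqrt N}+I_Q(t)\Big).
$$

Let $L$ be the point of $[1,\log N]$ nearest to $|y|/2$. If $|y|\le2\log N$, then $e^{L^2-L|y|}\le Ce^{-y^2/4}$. Otherwise $e^{L^2-L|y|}\le e^{-\log^2N}$, and the right side is $O(1/N)$ because $I_Q\le\log N$. Set $y=y_t$ and apply Lemma 6. ∎

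### A.4 Arbitrary Weights

#### Proof of Theorem 2

*Step 1: $H$ is rarely small.* We have $2H(\omega)=\sum_jv_j|1-e^{i(a_j\omega_1+b_j\omega_2)}|^2$ and $\operatorname{tr}\Sigma\le2N$. Hence

$$
H(\omega\pm\omega')\le2H(\omega)+2H(\omega'),\qquad H(\omega)\le N|\omega|^2. \tag{7}
$$

For $|\omega|\le\sqrt2$, condition (3) and the inequality $1-\cos w\ge w^2/5$ on $[-\pi,\pi]$ give $H(\omega)\ge\kappa N|\omega|^2/5$.

Let $D$ be any closed unit square, and let $\omega_0$ minimise $H$ on $D$. For $\omega\in D$, (7) gives

$$
H(\omega)\ge H(\omega-\omega_0)/4\ge\kappa N|\omega-\omega_0|^2/20.
$$

Consequently

$$
\int_De^{-H(\omega)/6}\,d\omega\le C/N. \tag{8}
$$

*Step 2: a maximal inequality over directions.* Split $[0,1]$ into $m=\lceil\sqrt N\rceil$ equal intervals $J_1,\dots,J_m$, and put $M_k=\sup_{t\in J_k}I_Q(t)$.

Fix $t\in J_k$ and $u\ge1$. The points $t'\in J_k$ with $|t'-t|\le1/(um)$ form an interval of length at least $1/(um)$. For each of them, (7) gives $H(u,-t'u)\le2H(u,-tu)+2$. Averaging over $t'$ gives

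$$
e^{-H(u,-tu)/3}\le Cum\int_{J_k}e^{-H(u,-t'u)/6}\,dt'.
$$

The right side does not depend on $t$. Integrate against $du/u$, sum over $k$ and substitute $w=t'u$. We obtain

$$
\sum_kM_k\le Cm\int_1^Q\int_0^ue^{-H(u,-w)/6}\,dw\,\frac{du}u\le\frac{CQ}{\sqrt N}.
$$

For the last step, note that for each integer $l\ge1$ the part of the region with $l\le u\le l+1$ is covered by $l+1$ unit squares. On it $1/u\le1/l$, so by (8) it contributes $O(1/N)$ to the double integral.

*Step 3: the exceptional set.* Put $M_l^*=\sum_kM_k/(1+(k-l)^2)$. By Step 2 there is a constant $C'$ with $\sum_lM_l^*\le C'Q/\sqrt N$. Let $E$ be the union of the $J_l$ for which $M_l^*>C'/(Q\sqrt N)$. There are at most $Q^2$ such intervals, and they do not depend on $\alpha$.

If $\mu\in J_l$ and $t\in J_k$, then $e^{-N(t-\mu)^2/4}\le C/(1+(k-l)^2)$. For $\mu\notin E$, Lemma 8 therefore gives

$$
\mathrm d_{\mathsf{KS}}(F,G)\le\frac C{Q\sqrt N}+CM_l^*\le\frac{C}{Q\sqrt N}.
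$$

Take $Q=\sqrt\varepsilon N^{1/4}$ if this is at least $1$. Otherwise take $E=\emptyset$ and use Lemma 8 with $Q=1$, which gives the bound $CN^{-1/2}\le C\varepsilon^{-1/2}N^{-3/4}$.

Finally, (4) follows from (5) and the triangle inequality. ∎

### A.5 Count Ratios

#### Proof of Theorem 3

The variables $Z$ and $W-Z$ are independent, and each is a Bernoulli sum shifted by an integer. By (3), their variances $V_1,V_0$ lie in $[\kappa N,N]$. Write $\|\cdot\|$ for the distance to the nearest integer.

*Upper bound.* Put $u=2\pi w$, and let $q$ be the integer nearest to $w$. Then

$$
H(u,-tu)=V_1\big(1-\cos2\pi(1-t)w\big)+V_0(1-\cos2\pi tw)\ge cN\big((w-q)^2+\|qt\|^2\big).
$$

Here we used $|w-q|\le\|(1-t)w\|+\|tw\|$ and $\|qt\|\le\|tw\|+|w-q|$. Integrating near each integer gives, for some $c'>0$,

$$
I_Q(t)\le Ce^{-cN}+\frac C{\sqrt N}\sum_{1\le q\le Q}\frac1q\,e^{-2c'N\|qt\|^2}.
$$

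Given $t$, let $Q$ be the least positive integer with $\|Qt\|\le N^{-1/2}$. Dirichlet's approximation theorem gives $Q\le\sqrt N$. By minimality, the points $t,2t,\dots,Qt$ are more than $N^{-1/2}$ apart modulo one. Hence $\sum_{q\le Q}e^{-c'N\|qt\|^2}\le C$. Also $e^{-c'N\|Qt\|^2}\ge e^{-c'}$. Together these give

$$
\frac1{Q\sqrt N}+I_Q(t)\le\frac C{\sqrt N}\max_{q\ge1}\frac1q\,e^{-c'N\|qt\|^2}.
$$

If $k$ is the integer nearest to $qt$, then $0\le k\le q$ and

$$
(t-\mu)^2+\|qt\|^2\ge(t-\mu)^2+(t-k/q)^2\ge\tfrac12(\mu-k/q)^2.
$$

Lemma 8 now gives $|F(t)-G(t)|\le C/N+C\,\Theta_c(\mu)/\sqrt N$. Taking $q=\lceil\sqrt N\rceil$ shows that $\Theta_c(\mu)\ge e^{-c}/(2\sqrt N)$, so the first term is absorbed in the second.

*Lower bound.* A continuous cdf differs from $F$ by at least half the largest atom of $R$. It therefore suffices to find a large atom.

We use the classical local limit theorem. A Bernoulli sum $X$ with variance $V>0$ satisfies, uniformly over integers $k$,

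$$
\mathbb P[X=k]=V^{-1/2}\phi\big((k-\mathbb EX)/\sqrt V\big)+O(1/V).
$$

To verify this, note that for $|w|\le\pi$ the factors $\mathbb Ee^{iw\eta_j}$ and $e^{-v_jw^2/2}$ differ by $O(v_j|w|^3)$. By (6), both have modulus at most $e^{-v_jw^2/5}$. Their products over $j$ thus differ by $O(V|w|^3e^{-Vw^2/5})$, and Fourier inversion gives the claim.

Apply this to $Z$ and $W-Z$. Let $z\in\mathbb Z^2$ lie at distance $D$ from $(\mu N,N)$, where $D^2\le\frac\kappa4N\log N$. Both Gaussian terms are then at least $cN^{-3/4}$ and dominate the errors, so

$$
\mathbb P[(Z,W)=z]\ge cN^{-1}e^{-2D^2/(\kappa N)}. \tag{9}
$$

Take integers $1\le q\le\sqrt N$ and $0\le k\le q$. Put $\zeta=\sqrt N|\mu-k/q|$, and suppose that $\zeta^2\le\frac\kappa{10}\log N$. At least $\sqrt N/q$ integers $l$ satisfy $|lq-N|\le\sqrt N$. Each corresponding point $(lk,lq)$ has $D^2\le N(3+2\zeta^2)$, so (9) applies for large $N$. Summing over $l$ gives

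$$
\mathbb P[R=k/q]\ge\frac c{q\sqrt N}\,e^{-4\zeta^2/\kappa}.
$$

Every other pair $(k,q)$ gives a term of at most $N^{-1/2}$ in the maximum defining $\Theta_{5/\kappa}(\mu)$. By (9), $R$ always has an atom of mass at least $c/N$. Hence its largest atom has mass at least $c\,\Theta_{5/\kappa}(\mu)/\sqrt N$. ∎

#### Proof of Corollary 4

If $\Theta_c(\mu)>1/Q$, then $\mu$ is within $\sqrt{\log(Q/q)/(cN)}$ of some $k/q$ with $q<Q$. The set of such $\mu$ has measure at most

$$
\sum_{q<Q}2(q+1)\sqrt{\log(Q/q)/(cN)}\le CQ^2/\sqrt N.
$$

This is at most $\varepsilon$ when $Q$ is a small constant multiple of $\sqrt\varepsilon N^{1/4}$. The upper bound follows.

For the lower bound put $X=N^{1/4}/\sqrt\varepsilon$. By Dirichlet's theorem, some $q\le X$ has $\|q\mu\|\le1/X$. The set of $\mu\in[0,1]$ for which this holds with some $q\le\varepsilon X$ has measure at most $2\varepsilon$. Outside it, some $k/q$ with $q\le X$ is within $1/(\varepsilon X^2)=N^{-1/2}$ of $\mu$. Hence $\Theta_C(\mu)\ge e^{-C}/X$. ∎

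### A.6 Pairwise Ratios

#### Proof of Theorem 5(a)

Put $\bar s=\sigma\mu_w$, $\delta=n/\bar s$ and $V=\sum v_j\le n/4$. We may assume $\delta\le\frac15$.

Changing one label changes each of $W$ and $Z-tW$ by at most $n-1$. Hence $|c_j(t)|\le n-1$, and the Efron–Stein inequality gives $\sigma_w^2,\bar s^2\le(n-1)^2V$. Moreover,

$$
\mu_w=\sum_{j<k}\big(v_j+v_k+(p_j-p_k)^2\big)\ge(n-1)V. \tag{10}
$$

Thus $\sigma_w\bar s\le n\mu_w$, that is, $\sigma_w/\mu_w\le\delta$. By Chebyshev's inequality, $\mathbb P[W=0]\le\delta^2$. So $F(t)$ is within $0.2\delta$ of $\widetilde F(t)=\mathbb P[Z-tW\le0]$.

*Case $|x|\delta>\frac18$.* The variable $(Z-tW)/\bar s$ has mean $-x$ and standard deviation at most $1+|x|\delta$. By (I3), $\widetilde F(t)$ and $\Phi(x)$ both lie within $4.5\delta$ of the same endpoint of $[0,1]$. The total error is at most $4.7\delta$.

*Case $|x|\delta\le\frac18$.* Since $|d_{jk}|\le2$, the quadratic part of (2) has variance at most $2V^2\le n^2/8$. It is orthogonal to the linear part. Put $r_0=s/\bar s$ and $r=s(t)/\bar s$. Then

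$$
1-\delta^2/8\le r_0\le1,\qquad|r-r_0|\le|t-\mu|\sigma_w/\bar s\le|x|\delta.
$$

In particular $r\ge0.87$.

Let $\Delta_j$ be $\Delta$ with all terms containing $\eta_j$ removed. By orthogonality, $\sum_j\|\Delta-\Delta_j\|_2^2=2\|\Delta\|_2^2$. We have $\ell\le\delta/r$ and $\|\Delta\|_2\le\delta/(\sqrt8\,r)$. Now (I1), (I2) and Cauchy–Schwarz give

$$
|\widetilde F(t)-\Phi(x/r)|\le\Big(2.56+\frac{1+\sqrt2}{\sqrt8}\Big)\frac\delta r\le3.93\,\delta.
$$

By (I4), $|\Phi(x/r)-\Phi(x/r_0)|\le0.3\delta$. Since $|x|\phi(x)\le\frac14$, we also have

$$
|\Phi(x/r_0)-\Phi(x)|\le\tfrac14(r_0^{-1}-1)\le0.01\delta.
$$

The total error is at most $4.44\delta$. ∎

#### Proof of Theorem 5(b)

Index the points by increasing score, so that $\xi_{jk}=\mathbb 1\{j>k\}$. Then $d_{jk}=2t-1$, and $c_j(t)$ equals $j+(1-2t)p_j$ plus a term independent of $j$.

For large $n$, at most $2\kappa n$ indices have $|c_j(t)|\le\kappa n/2$. Since $v_j\le\frac14$, the remaining indices carry total variance at least $\kappa n/2$. Hence $s(t)^2\asymp n^3$ on $[0,1]$, and $\delta=O(n^{-1/2})$. This proves the first claim and gives $\mathbb P[W=0]=O(1/n)$.

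By (10), $\mu_w\asymp n^2$. Dividing $Z$ and $W$ by $n$ changes none of $G,\Psi_t,y_t$, and after this division Lemma 6 applies with $N=n$. Let $f(u)=\mathbb Ee^{iu(S+\Delta)}$. By Lemma 7 with $L=0$ and $T=n$, it remains to prove

$$
\int_{-n}^n\frac{|f(u)-\psi_t(u)|}{|u|}\,du=O(1/n). \tag{11}
$$

Note that $g_j=O(n^{-1/2})$ and $\Delta=\nu\sum_{j<k}\eta_j\eta_k$, where $\nu=(2t-1)/s(t)=O(n^{-3/2})$. Write $\gamma(t)=\gamma_0+\gamma_1$, where

$$
\gamma_0=\sum_jg_j^3v_j(1-2p_j),\qquad\gamma_1=6\nu\sum_{j<k}g_jg_kv_jv_k.
$$

Both are $O(n^{-1/2})$.

*Frequencies $|u|\le\log n$.* As in Lemma 8,

$$
f_0(u):=\mathbb Ee^{iuS}=e^{-u^2/2}\Big(1+\gamma_0(iu)^3/6+O\big((u^4+u^6)/n\big)\Big).
$$

Also $\mathbb Ee^{iug_j\eta_j}=1+O(u^2/n)$, and

$$
\frac{\mathbb E[\eta_je^{iug_j\eta_j}]}{\mathbb Ee^{iug_j\eta_j}}=iug_jv_j+O(u^2/n)=O(|u|/\sqrt n). \tag{12}
$$

By independence,

$$
\mathbb E[\Delta e^{iuS}]=f_0(u)\big(\gamma_1(iu)^2/6+O(|u|^3/n)\big).
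$$

In the expansion of $\Delta^2$, there are $O(n^4)$, $O(n^3)$ and $O(n^2)$ terms with four, three and two distinct indices. These have, respectively, four, two and no indices that occur exactly once. Each such index contributes a factor (12), and every other index contributes $O(1)$. Therefore

$$
|\mathbb E[\Delta^2e^{iuS}]|\le C|f_0(u)|(1+u^4)/n.
$$

Finally, $|\Delta|\le|\nu|\big((\sum\eta_j)^2+n\big)$ and $\mathbb E(\sum\eta_j)^6=O(n^3)$, so $\mathbb E|\Delta|^3=O(n^{-3/2})$. Expanding $e^{iu\Delta}$ to second order gives

$$
|f(u)-\psi_t(u)|\le Cn^{-1}u^2e^{-u^2/4}+Cn^{-3/2}|u|^3.
$$

This range contributes $O(1/n)$ to (11).

*Frequencies $\log n<|u|\le n$.* Put $w=u/s(t)$, so that $cn^{-3/2}\log n\le|w|\le Cn^{-1/2}$. With $M=\sum Y_j$, the Mann–Whitney identity reads $Z=\sum jY_j-M(M+1)/2$, and $W=M(n-M)$. Thus $Z-tW$ is $\sum jY_j$ plus a function of $M$.

Split the expectation over the $n+1$ values of $M$. Write each indicator $\mathbb 1\{M=l\}$ as $\frac1{2\pi}\int_0^{2\pi}e^{i\omega(M-l)}d\omega$ and use (6). This gives

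$$
|f(u)|\le(n+1)\sup_{\omega\in\mathbb R}\exp\Big(-\sum_jv_j\big(1-\cos(wj+\omega)\big)\Big).
$$

Let $\rho=\frac\kappa5\min(1,n|w|)$. For large $n$, the number of $j$ for which $wj+\omega$ lies within $\rho$ of $2\pi\mathbb Z$ is at most

$$
\Big(\frac{n|w|}{2\pi}+2\Big)\Big(\frac{2\rho}{|w|}+1\Big)\le\kappa n+O(\sqrt n)\le2\kappa n.
$$

The other indices carry variance at least $\kappa n/2$, so the sum in the exponent is at least $cn\rho^2\ge c\log^2n$. Both $|f(u)|$ and $|\psi_t(u)|$ are therefore $O(n^{-2})$ on this range. This proves (11). ∎
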